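# Tensor Topic Modeling When the Vocabulary Exceeds the Corpus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor topic model of Liu and Donnat describes documents indexed by a reviewer and a paper through two membership matrices, a topic matrix and a core tensor. We determine how large the vocabulary can be when word frequencies are not bounded below.

Take $N$ reviewers, $N$ papers, $M\gtrsim\log N$ words per document, $n=N^2M$ words in all, and a vocabulary of size $R$. Assume fixed ranks, well-conditioned components, and anchor reviewers and papers. The minimax error of the memberships is then of order $\min\{1,(1+R/n)\sqrt{\log N/(NM)}\}$. If anchor words also carry a constant share of each topic and $R\ge n/\log n$, the minimax errors of the core and of the topics are of order $\min\{1,R/(n\log n)\}$ and $\min\{1,\sqrt{R/n}\}$. Topics, core and memberships are therefore lost at three different vocabulary sizes.

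Once $R$ exceeds a large multiple of $n\sqrt M$, the corpus without its labels can be statistically close to a corpus with a single topic. With the labels, a polynomial-time method still attains the membership rate under a connectivity condition. Without that condition, polynomial time suffices up to $R\asymp n\sqrt{M/\log N}$, and a noisy 4-XOR conjecture rules it out for $R\ge N^{\eta}n\sqrt M$, for any fixed $\eta>0$.

## 1 Introduction

Suppose that each of $N_1$ reviewers writes $M$ words about each of $N_2$ papers, using a vocabulary of size $R$. The corpus contains $n=N_1N_2M$ words. In the tensor topic model of Liu and Donnat [1], all words are independent, and a word of document $(i,j)$ equals $r$ with probability

$$\mathcal D_{ijr}=\sum_{k=1}^{K_3}t_{rk}\,a_i^\top G_k\,b_j. \tag{1}$$

The components are as follows.

- The rows $a_i\in\mathbb R^{K_1}$ of $\mathbf A^{(1)}$ and $b_j\in\mathbb R^{K_2}$ of $\mathbf A^{(2)}$ are probability vectors. They give the memberships in reviewer types and paper categories.
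- The matrix $\mathbf A^{(3)}\in\mathbb R^{R\times K_3}$ has rows $t_r$. Its columns, the topics, are probability vectors.
- The core $\mathcal G$ has nonnegative slices $G_k\in\mathbb R^{K_1\times K_2}$ with $\sum_kG_k=\mathbf 1\mathbf 1^\top$.

The same model describes bacteria counted by subject and date, or purchases counted by household and season. In such data the number of possible "words" can be very large, and most of them are rare.

The main theorem of [1] requires every word to have frequency at least of order $n^{-1/2}$, which forces $R\lesssim\sqrt n$. Its sparse variant allows a larger $R$, but still assumes $\sigma_{K_3}(\mathbf A^{(3)})\gtrsim1$. This means that a bounded number of very frequent words already separates the topics. The membership error proved there, $\sqrt{1/M}$ up to a logarithm, is the accuracy available from a single document. Minimax rates are left open.

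We ask what the tensor structure makes possible that a flat corpus does not, and what can still be learned when the words are too rare for the topics to be estimated.

**Definition 1.1 (Anchors).** Reviewer $i$ is an anchor for type $k$ if $a_i=e_k$. Anchor papers are defined in the same way. Word $r$ is an anchor for topic $k$ if $t_r$ is a positive multiple of $e_k$.

### 1.1 Our contributions

Let $N_1=N_2=N$, $M\gtrsim\log N$ and $n\to\infty$, with fixed ranks. Under the assumptions of Section 2.3 we obtain the following thresholds.

| Target | Uniformly consistent estimation is possible if and only if | Anchor words |
|---|---|---|
| Topics | $R=o(n)$ | constant total mass |
| Core | $R=o(n\log n)$ | constant total mass |
| Memberships | $R=o\big(n\sqrt{NM/\log N}\big)$ | not needed |

- We find the minimax rate of the memberships for every vocabulary size, including the logarithmic factor (Theorem 2.1).
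- We find the minimax rate of the core for $R\ge n/\log n$. The core can be estimated consistently even when the topics it refers to cannot (Theorem 2.2).
- We show that for $R\ge Cn\sqrt M$, removing the reviewer and paper labels can hide the existence of topics altogether (Theorem 2.3).
- We give a polynomial-time method that is optimal beyond this point under a connectivity condition. Assuming that noisy 4-XOR is hard, some such condition is necessary (Theorem 2.4).

### 1.2 Notations

Put $N=N_1\vee N_2$ and

$$\rho=\frac n{n+R},\qquad \varepsilon_m=\frac1\rho\sqrt{\frac{N_m\log N_m}{n}}\quad(m=1,2),\qquad \varepsilon=\varepsilon_1\vee\varepsilon_2 .$$

Let $\bar a$ and $\Sigma_1$ be the averages of $a_i$ and $a_ia_i^\top$, and define $\bar b$ and $\Sigma_2$ likewise. We write $\mathcal M_m$ for mode-$m$ matricization and $\operatorname{sym}(X)=(X+X^\top)/2$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is entrywise. Positive constants $c,C$ may change from line to line. They depend only on the ranks and on the constants $\lambda,\gamma$ of Section 2.3, all of which are treated as known.

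## 2 Tensor Topic Modeling with a Large Vocabulary

The procedures use a bounded number $F$ of *folds*. Each fold takes an independent Poisson$(M/2F)$ number of unused words from every document. Its expected size is $\nu=n/(2F)$. Every step below uses a fresh fold.

Within a fold, we order the occurrences of each word at random and group them into disjoint consecutive *pairs*. A pair is recorded by its two document labels $(i,j,i',j')$.

### 2.1 Estimating $\mathbf A^{(1)}$ and $\mathbf A^{(2)}$

*Features* are vectors $u_i$ and $v_j$ of bounded dimension and norm. To them we associate

$$U=\frac1{N_1}\sum_iu_ia_i^\top,\qquad V=\frac1{N_2}\sum_jv_jb_j^\top .$$

Features are *good* if $U^\top U\succeq cI$ and $V^\top V\succeq cI$. We first find good features and then refine them once. Each step is described for reviewers, and the step for papers is symmetric.

**Spectral step.** Given a symmetric kernel $\kappa$ on papers, form

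$$W=\frac{N_1}\nu\sum_{\text{pairs}}\kappa(j,j')\operatorname{sym}(e_ie_{i'}^\top).$$

Let $\hat W$ keep the positive parts of the $K_1$ largest eigenvalues of $W$. Factor

$$\hat W(\hat W+\rho I)^{-1}=\tilde U\tilde U^\top/N_1,\qquad \tilde U\in\mathbb R^{N_1\times K_1}.$$

The features $u_i$ are the rows of $\tilde U$, projected onto the ball of radius $\lambda^{-1/2}$.

**Initialization.** There are three options.

- **(D) Diagonal.** Run the spectral step with $\kappa(j,j')=N_2\mathbf 1\{j=j'\}$.
- **(P) Propagation.** Start from $u_i^0=v_j^0=1$. Obtain $u^{s+1}$ from the kernel $\langle v^s_j,v^s_{j'}\rangle$, and obtain $v^{s+1}$ from $u^s$ in the same way. Concatenate the features of rounds $0,\dots,K_1+K_2$.
- **(S) Search.** Let $u_i$ and $v_j$ range over fixed $\lambda/2$-nets of the unit balls of $\mathbb R^{K_1}$ and $\mathbb R^{K_2}$. Put
$$S(u,v)=\nu^{-1}\sum_{\text{pairs}}\langle v_j,v_{j'}\rangle\operatorname{sym}(u_iu_{i'}^\top).$$
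Maximize $\det S(u,v)$ subject to $S(u,v)\succ0$, and keep $u$.

Options (D) and (P) take polynomial time. Option (P) uses the fact that memberships sum to one, so that the constant feature is an informative starting point.

**Refinement.**

1. (Word scores) Let $s_r$ be the average of $u_iv_j^\top$ over the occurrences of word $r$, with $s_r=0$ if there are none.
2. (Embedding) Let $z_i=(N_1/\nu)\sum v_j\otimes s_r$, where the sum runs over the occurrences $(i,j,r)$ written by reviewer $i$.
3. (Vertex hunting) Choose indices $i_1,\dots,i_{K_1}$ and probability vectors $\hat a_i$ that minimize $\max_i\|z_i-\sum_k\hat a_{ik}z_{i_k}\|$.

For fixed ranks, step 3 takes polynomial time.

### 2.2 Estimating the core tensor $\mathcal G$

Under the anchor word condition, a combination of topics is nonnegative exactly when its coefficients are. We recover the core by testing many combinations for nonnegativity. No individual anchor word is located.

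Let $T_L$ be the Chebyshev polynomial of degree $L$. For a large constant $C_1$ and a small constant $c_1$, set

$$\Delta=C_1\Big(\varepsilon+\frac R{n\log n}\Big),\qquad B=16\log n,\qquad L=\lfloor c_1\log n\rfloor,$$

$$q(y)=T_L(1-2y/B)^2=\sum_{l\le 2L}q_l\,(y/B)^l .$$

1. (Splitting) If word $r$ occurs $X_r$ times in one fold, replace it by $1+\lfloor X_r/\log n\rfloor$ copies. In the fold used for step 3, send each occurrence to a uniformly random copy, and treat the copies as words.
2. (Weights) Put $u_i=\hat\Sigma_1^{-1}\hat a_i$ and $v_j=\hat\Sigma_2^{-1}\hat b_j$, where $\hat\Sigma_m$ is computed from the estimated memberships. For each $Y$ in a $\Delta$-net of the Frobenius unit ball of $\mathbb R^{K_1\times K_2}$, give an occurrence in document $(i,j)$ the weight $\phi=\lambda^2u_i^\top Yv_j/4$.
3. (Test) Let $S_{rl}$ be the sum of $\phi(o_1)\cdots\phi(o_l)$ over ordered tuples $(o_0,\dots,o_l)$ of distinct occurrences of word $r$. Accept $Y$ if
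$$\hat\Gamma(Y):=\nu^{-1}\sum_{r}\sum_{l\le2L}q_lB^{-l}S_{rl}\le2 .$$
4. (Core recovery) From a $\Delta$-net of the cores, return any $\hat{\mathcal G}$ with $\sigma_{K_3}(\mathcal M_3(\hat{\mathcal G}))\ge\lambda/2$ such that
$$\min_k\langle\hat G_k,Y\rangle\ge-2\Delta\ \text{ for accepted }Y,\qquad \min_k\langle\hat G_k,Y\rangle\le2\Delta\ \text{ for rejected }Y. \tag{2}$$
5. (Topics) For each original word $r$, let $\hat P_r=\nu^{-1}\sum u_iv_j^\top$, summed over its occurrences. Let $\hat t_r$ be the least squares coefficients of $\hat P_r$ on $\hat G_1,\dots,\hat G_{K_3}$.

Each $S_{rl}$ is a multiple of an elementary symmetric polynomial in the weights. Given the memberships, the procedure therefore takes polynomial time.

### 2.3 Theoretical Results

Throughout, the ranks $K_1,K_2,K_3\ge2$ are fixed, $N_m\ge2K_m$, $R\ge2K_3$, and $M\ge C_0\log N$ for a large constant $C_0$. Fix $\lambda\in(0,1)$.

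**Assumption 2.1.** We have $\Sigma_1\succeq\lambda I$, $\Sigma_2\succeq\lambda I$, and $\sigma_{K_m}(\mathcal M_m(\mathcal G))\ge\lambda$ for $m=1,2,3$. Every type has an anchor reviewer, and every category has an anchor paper.

**Assumption 2.2.** $\|\mathbf A^{(3)}x\|_1\ge\lambda\|x\|_1$ for all $x$.

**Assumption 2.3.** The anchor words of each topic have total probability at least $\lambda$ in that topic.

Let $\mathcal P$ be the class defined by Assumptions 2.1 and 2.2. Let $\mathcal P^*\subset\mathcal P$ be the class defined by Assumptions 2.1 and 2.3. Neither class bounds any single word frequency from below. The class $\mathcal P$ contains the class studied in [1] for a suitable $\lambda$. Assumption 2.3 is not comparable with the anchor word condition of [1].

We use the losses

$$\mathcal L_m=N_m^{-1}\|\hat{\mathbf A}^{(m)}-\mathbf A^{(m)}\|_1\ \ (m=1,2),\qquad \mathcal L_3=\|\hat{\mathbf A}^{(3)}-\mathbf A^{(3)}\|_1,\qquad \mathcal L_G=\|\hat{\mathcal G}-\mathcal G\|_1,$$

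each minimized over relabelings. The minimax error $\mathfrak R(\mathcal L,\mathcal P)$ is the infimum of all $x$ such that some estimator has $\sup_{\mathcal P}\mathbb P(\mathcal L>x)\le0.1$. All negative results assume that the ranks admit a core of full multilinear rank, and that $\lambda$ is below a constant depending on the ranks.

**Theorem 2.1 (Memberships).** *If $\varepsilon\le c$, then on $\mathcal P$ the estimator initialized by (S) satisfies, with probability at least $0.9$ and up to relabeling,*

$$\max_i\|\hat a_i-a_i\|_1\le C\varepsilon_1,\qquad \max_j\|\hat b_j-b_j\|_1\le C\varepsilon_2 . \tag{3}$$

*For all dimensions, $\mathfrak R(\mathcal L_m,\mathcal P)\ge c\,(1\wedge\varepsilon_m)$ for $m=1,2$. Hence*

$$\mathfrak R(\mathcal L_1\vee\mathcal L_2,\mathcal P)\asymp1\wedge\Big(1+\frac Rn\Big)\sqrt{\frac{N\log N}n}.$$

The factor $1+R/n$ has a simple explanation. When $R\gg n$, informative words may produce only $n^2/R$ pairs, while uninformative words of frequency $1/n$ produce about $n$ pairs.

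**Theorem 2.2 (Core and topics).** *If $R\ge n/\log n$ and $M(N_1\wedge N_2)\ge\log^5n$, then*

$$\mathfrak R(\mathcal L_G,\mathcal P^*)\asymp1\wedge\frac R{n\log n},\qquad \mathfrak R(\mathcal L_3,\mathcal P^*)\asymp1\wedge\sqrt{\frac Rn}.$$

The second hypothesis holds for large $n$ when $N_1=N_2$. Minimax errors are nondecreasing in $R$, so these two theorems give the table of Section 1.1.

**Theorem 2.3 (Flattening).** *Let $R\ge Cn\sqrt M$. For every core and all memberships, there is a prior on topics satisfying Assumption 2.2 with the following property. The corpus, listed in random order without its labels, is within total variation $1/4$ of a mixture of corpora in which all documents share one word distribution.*

For the computational result, put $Q_1^0=\bar a\bar a^\top$, $Q_2^0=\bar b\bar b^\top$ and

$$Q_1^{s+1}=\sum_k\Sigma_1G_kQ_2^sG_k^\top\Sigma_1,\qquad Q_2^{s+1}=\sum_k\Sigma_2G_k^\top Q_1^sG_k\Sigma_2 . \tag{4}$$

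Call the model *$\gamma$-connected* if $\sum_{s=0}^{K_1+K_2}Q_m^s\succeq\gamma I$ for $m=1,2$. This condition does not involve the topics.

It holds for some $\gamma>0$ if the vectors $G_k\bar b$ span $\mathbb R^{K_1}$, because then $Q_1^1$ and $Q_2^2$ are positive definite. It also holds, for all memberships in the class, if no change of bases in modes 1 and 2 splits all slices $G_k$ into two common diagonal blocks (Lemma B.3).

**Conjecture (Noisy 4-XOR).** Fix $\eta>0$, and let $z$ be uniform on $\{\pm1\}^d$. One observes $s\le d^{O(1)}$ independent samples. Each consists of four independent uniform indices and a sign with conditional mean $\delta z_{i_1}z_{i_2}z_{i_3}z_{i_4}$, where $\delta\le1/2$. If $s\delta^2\le d^{2-\eta}$, then no polynomial-time algorithm finds $\hat z\in\{\pm1\}^d$ with $|\langle\hat z,z\rangle|\ge d/2$, with probability at least $1/2$ for all large $d$.

For constant $\delta$ this is the usual planted XOR assumption [17, 18]. For $s\asymp d^4$ it is the sign-valued form of the tensor PCA assumption [19]. See [20] for the range in between.

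**Theorem 2.4 (Computation).**

*(a) If $n+R\le cn\sqrt{M/\log N}$, then (3) holds on $\mathcal P$, with probability at least $0.9$, for initialization (D).*

*(b) If $\varepsilon\le c$, the same is true for initialization (P) on all $\gamma$-connected models in $\mathcal P$.*

*(c) Let the ranks be $(2,2,2)$, let $N_1=N_2=N\to\infty$ be even, and let $M,R\le N^{O(1)}$. Suppose $R\ge N^\eta n\sqrt M$ for a fixed $\eta>0$. Under the conjecture, no polynomial-time estimator has $\mathcal L_1\le0.1$ with probability $0.9$ throughout $\mathcal P$. If $R\ge N^\eta nM$, the conjecture is needed only for $\delta=1/2$.*

Theorems 2.3 and 2.4(b) together measure the value of the tensor structure. Take a connected model with $N_1=N_2=N$ and

$$n\sqrt M\ll R\ll n\sqrt{NM/\log N}.$$

There are topics for which no test on the flattened corpus reliably detects that documents differ. Yet with the labels, every membership vector is estimated consistently in polynomial time.

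## 3 Related Literature

**Topic modeling.** Near-optimal rates in the matrix model are given in [2, 3] for topics and in [4] for document weights. Large vocabularies are handled in [5] by discarding rare words. Here all the information may lie in rare words. The topic rate in Theorem 2.2 is the classical one and is included for comparison.

**Tensor decompositions.** Agterberg and Zhang [6] prove row-wise membership bounds under sub-Gaussian noise, when all three subspaces can be estimated. Tang et al. [7] estimate a low-rank probability tensor from multinomial counts. For $R\gg n$, our topics cannot be estimated at all. Computational gaps for tensors are established in [8, 18], and the use of XOR problems for this purpose follows [18].

**Large alphabets.** That one side of a long sparse matrix can be recovered without the other is known from [9, 10]. Several of our tools come from distribution testing.

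- Hiding informative symbols among uninformative ones, and splitting frequent symbols, are ideas from [11, 13].
- Up to its logarithm, our membership threshold $n\asymp R^{2/3}N^{1/3}$ matches the sample size needed merely to test independence on $[N]\times[R]$ [12, 13].
- The gain of a factor $\log n$ through polynomial approximation and moment matching is due to [14, 15].
- Chebyshev polynomials are used to locate a one-sided edge in [16].

To our knowledge, the rates for memberships and core beyond the size of the corpus, and the separations in Theorems 2.3 and 2.4, are new.

## 4 Conclusion

As the vocabulary grows in a balanced design, a tensor topic model loses first its topics, then its core, and much later its memberships. In the last range the labels are indispensable, and efficient estimation depends on how the core links types to categories.

We have not determined the exact core rate for $R<n/\log n$, the dependence on growing ranks, or the rates for documents shorter than $\log N$. Connectivity is sufficient for efficient estimation, and we do not claim that every disconnected model is hard.

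## References

1. Y. Liu, C. Donnat. Tensor topic modeling via HOSVD. arXiv:2501.00535.
2. Z. T. Ke, M. Wang. Using SVD for topic modeling. *JASA*, 2024.
3. X. Bing, F. Bunea, M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*, 2020.
4. O. Klopp, M. Panov, S. Sigalla, A. Tsybakov. Assigning topics to documents by successive projections. *Ann. Statist.*, 2023.
5. H. Tran, Y. Liu, C. Donnat. Sparse topic modeling via spectral decomposition and thresholding. arXiv:2310.06730.
6. J. Agterberg, A. Zhang. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. arXiv:2212.08642.
7. R. Tang, J. Chhor, O. Klopp, A. Tsybakov, A. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.
8. A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inf. Theory*, 2018.
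9. L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.
10. L. Stephan, Y. Zhu. A non-backtracking method for long matrix and tensor completion. *COLT*, 2024.
11. T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.
12. R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 2013.
13. I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
14. G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.
15. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
16. A. Carpentier, S. Delattre, E. Roquain, N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.*, 2021.
17. V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 2018.
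18. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
19. E. Richard, A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.
20. G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. Preprint, 2026.
21. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
22. J. Chhor, O. Klopp, A. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.

# Appendix: Proofs

We say that a bound holds *typically* if its failure probability can be made smaller than any prescribed constant by adjusting the constants. Each proof uses a bounded number of such bounds.

## A Properties of the data

The folds request a Poisson$(M/2)$ number of words from each document. All requests can be met except with probability $N^2e^{-cM}$. We may therefore treat the folds as independent, with independent Poisson counts of mean $\nu\mathcal D_{ijr}/(N_1N_2)$. Typically each fold has at most $n$ words.

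Put

$$P_r=\sum_kt_{rk}G_k,\qquad f_r=\bar a^\top P_r\bar b,\qquad H_r=P_r/f_r,$$

ignoring words with $f_r=0$. Then $\sum_rf_r=1$. Since $\bar a_k\ge(\Sigma_1)_{kk}\ge\lambda$, and likewise for $\bar b$, the entries of $H_r$ lie in $[0,\lambda^{-2}]$.

In a fold, word $r$ occurs $X_r\sim\text{Poisson}(\nu f_r)$ times. Given these counts, the document labels of the occurrences are independent, with law

$$\mathbb P(i,j\mid r)=\frac{a_i^\top H_rb_j}{N_1N_2}\le\frac C{N_1N_2}. \tag{5}$$

Until the vertex hunting step, we replace $a_i$, $b_j$ and $G_k$ by $\Sigma_1^{-1/2}a_i$, $\Sigma_2^{-1/2}b_j$ and $\Sigma_1^{1/2}G_k\Sigma_2^{1/2}$. This preserves $\mathcal D$ and changes norms only by constant factors. It gives $\Sigma_m=I$ and $\|a_i\|^2\le1/\lambda$. Define

$$\Phi_0(Q)=\sum_kG_kQG_k^\top,\qquad \Phi_\omega(Q)=\sum_r\omega_rH_rQH_r^\top .$$

Assumption 2.1 gives $\Phi_0(I)\succeq cI$, and (4) becomes $Q_1^{s+1}=\Phi_0(Q_2^s)$.

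**Lemma A.1.** *If $\omega_r\ge\nu f_r^2/(2+2\nu f_r)$ for all $r$, then $\Phi_\omega(Q)\succeq c\rho\,\Phi_0(Q)$ for every $Q\succeq0$.*

*Proof.* For any matrix $Y$, the Cauchy–Schwarz inequality and Assumption 2.2 give

$$\sum_r\omega_r\langle H_r,Y\rangle^2\ge\frac{\nu\big(\sum_r|\langle P_r,Y\rangle|\big)^2}{2\sum_r(1+\nu f_r)}\ge\frac{\nu\lambda^2}{2(R+\nu)}\sum_k\langle G_k,Y\rangle^2 .$$

Take $Y=xy^\top$, and write $Q$ as a sum of matrices $yy^\top$. ∎

Let $\hat\Phi$ be the map with weights $\lfloor X_r/2\rfloor/\nu$, and let $\Phi=\mathbb E\hat\Phi$. For $X\sim\text{Poisson}(\mu)$,

$$\mathbb E\lfloor X/2\rfloor=\frac{2\mu-1+e^{-2\mu}}4\ge\frac{\mu^2}{2+2\mu},\qquad \operatorname{Var}\lfloor X/2\rfloor\le\mu .$$

So Lemma A.1 applies to $\Phi$. By Chebyshev's inequality, typically

$$\|\hat\Phi-\Phi\|\le Cn^{-1/2}. \tag{6}$$

## B Estimation of the memberships

### B.1 Initialization

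**Lemma B.1.** *Consider the spectral step in either of two cases:*

- *$\kappa=\langle v_j,v_{j'}\rangle$ for given features, with $Q=V^\top V$ and $\xi=\varepsilon$;*
- *$\kappa=N_2\mathbf 1\{j=j'\}$, with $Q=I$ and $\xi=\rho^{-1}\sqrt{\log N/M}$.*

*If $\xi\le1$, the output typically satisfies $U^\top U\succeq c\,\Phi_0(Q)-C\sqrt\xi\,I$.*

*Proof.* Write $A=\mathbf A^{(1)}$ and condition on the counts. In both cases $Q=N_2^{-2}\sum_{j,j'}\kappa(j,j')b_jb_{j'}^\top$. By (5), the conditional mean of $W$ is $A\hat\Phi(Q)A^\top/N_1$.

We use the matrix Bernstein inequality [21]. For independent symmetric $d\times d$ matrices with $\|Z_l\|\le b$ and $\|\sum_l\mathbb EZ_l^2\|\le\sigma^2$, it states that

$$\mathbb E\Big\|\sum_l(Z_l-\mathbb EZ_l)\Big\|\le C(\sigma\sqrt{\log d}+b\log d).$$

Here $b\le CN_1\max|\kappa|/n$. By (5), $\sigma^2\le CN_1\overline{\kappa^2}/n$, where $\overline{\kappa^2}$ is the average of $\kappa^2$. Both $\max|\kappa|$ and $\overline{\kappa^2}$ are bounded in the first case and equal $N_2$ in the second. Together with (6), this typically gives

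$$\|W-W_0\|\le C\rho\xi,\qquad W_0=A\Phi(Q)A^\top/N_1 .$$

By Weyl's inequality, $\hat W$ satisfies the same bound up to a factor $2$.

Let $\psi(x)=x/(x+\rho)$. The resolvent identity gives $\|\psi(\hat W)-\psi(W_0)\|\le C\xi$. Since $A/\sqrt{N_1}$ is an isometry, $\psi(W_0)=A\psi(\Phi(Q))A^\top/N_1$. Before projection, the features therefore satisfy

$$U^\top U=A^\top\psi(\hat W)A/N_1=\psi(\Phi(Q))+O(\xi).$$

Next we bound the effect of the projection. The diagonal entries of $N_1\psi(W_0)$ are at most $1/\lambda$. The matrix $\psi(\hat W)-\psi(W_0)$ has rank at most $2K_1$, so its nuclear norm is $O(\xi)$. Thus the rows $\tilde u_i$ of $\tilde U$ satisfy

$$N_1^{-1}\sum_i\big(\|\tilde u_i\|^2-1/\lambda\big)_+\le C\xi,$$

and projecting them changes $U$ by $O(\sqrt\xi)$.

Finally, $\psi$ is operator monotone and $\Phi_0(Q)$ is bounded. Hence Lemma A.1 gives $\psi(\Phi(Q))\succeq\psi(c\rho\,\Phi_0(Q))\succeq c\,\Phi_0(Q)$. ∎

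**Lemma B.2.** *Options (D), (P) and (S) typically give good features under the hypotheses of Theorems 2.4(a), 2.4(b) and 2.1, respectively.*

*Proof.* For (D), apply Lemma B.1 and use $\Phi_0(I)\succeq cI$.

For (P), we have $U_0^\top U_0=Q_1^0$ and $V_0^\top V_0=Q_2^0$. The map $\Phi_0$ preserves the positive semidefinite order. By Lemma B.1 and induction, $U_s^\top U_s\succeq cQ_1^s-C\sqrt\varepsilon\,I$, and likewise for $V_s$. Summing over $s$ and using connectivity proves the claim.

For (S), the conditional mean of $S(u,v)$ is $U\hat\Phi(V^\top V)U^\top$. There are at most $e^{CN}$ candidates. Hoeffding's inequality, a union bound and (6) typically give, for all of them,

$$\|S(u,v)-U\Phi(V^\top V)U^\top\|\le C\sqrt{N/n}\le C\rho\varepsilon .$$

Put $\Psi=\Phi(I)\succeq c\rho I$. The candidate obtained by rounding the true memberships is good. For it, $S\succeq cU\Psi U^\top$, and hence $\det S\ge c\det\Psi$.

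Every candidate satisfies $S\preceq CU\Psi U^\top+C\rho\varepsilon I$. Each eigenvalue of $U\Psi U^\top$ is at most $C$ times the corresponding eigenvalue of $\Psi$, and so is $\rho$. Expanding the product of the eigenvalues gives, when $S\succ0$,

$$\det S\le C\big(\det(U)^2+\varepsilon\big)\det\Psi .$$

For small $\varepsilon$, the maximizer therefore has $|\det U|\ge c$. Since $U$ is bounded, $U^\top U\succeq cI$. ∎

**Lemma B.3.** *Fix a core of full multilinear rank whose slices cannot be split into two common diagonal blocks by changes of bases in modes 1 and 2. There is $\gamma=\gamma(\mathcal G,\lambda)>0$ such that every model in $\mathcal P$ with this core is $\gamma$-connected.*

*Proof.* Let $E_m^s$ be the range of $\sum_{l\le s}Q_m^l$. Then $E_1^{s+1}=\operatorname{span}(\bar a)+\sum_kG_kE_2^s$, and symmetrically for $E_2^{s+1}$. These spaces increase, so they stabilize by round $K_1+K_2$.

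The limits are nonzero and satisfy $G_kE_2\subset E_1$ and $G_k^\top E_1\subset E_2$. All slices are therefore block diagonal for the decompositions $E_m\oplus E_m^\perp$. By hypothesis one of the $E_m$ is the whole space, and full rank forces the other to be as well.

So both sums in the definition of connectivity are positive definite. In the original coordinates they depend continuously on $(\Sigma_1,\Sigma_2)$, because $\bar a=\Sigma_1\mathbf 1$ and $\bar b=\Sigma_2\mathbf 1$. The argument applies whenever $\lambda I\preceq\Sigma_m\preceq I$, and this set is compact. ∎

### B.2 Proof of (3)

We have $\varepsilon\le c$; in Theorem 2.4(a) this follows from the hypothesis. Condition on good features. Given the word scores,

$$\mathbb Ez_i=Ja_i,\qquad\text{where }Jx=\sum_rf_r\,(VH_r^\top x)\otimes s_r .$$

The vector $z_i$ is $N_1/\nu$ times a sum of a Poisson$(\nu/N_1)$ number of independent bounded terms. Since $n/N_1\ge\log N_1$, Bernstein's inequality typically gives

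$$\max_i\|z_i-Ja_i\|\le\zeta:=C\rho\varepsilon_1 . \tag{7}$$

**The map $J$ is injective.** The scores $s_r$ are independent, and $\mathbb E[s_r\mid X_r]=\mathbf 1\{X_r\ge1\}UH_rV^\top$. Moreover,

$$\mathbb E\|s_r-UH_rV^\top\|^2\le C\,\mathbb E(1+X_r)^{-1}\le C/(\nu f_r).$$

Hence typically $\|J-\mathbb EJ\|\le Cn^{-1/2}\le C\rho\varepsilon$. Also,

$$(\mathbb EJ)x=\sum_r\omega_r\,(VH_r^\top x)\otimes(UH_rV^\top),\qquad \omega_r=f_r(1-e^{-\nu f_r}),$$

and these weights satisfy the hypothesis of Lemma A.1.

Let $\|x\|=1$. Apply the bounded left inverses of $U$ and $V$ to $(\mathbb EJ)x$. Then contract the reviewer index with $x$ and the two paper indices with each other. The result is $x^\top\Phi_\omega(I)x\ge c\rho$. For small $\varepsilon$ we conclude that

$$\|Jx\|\ge c\rho\|x\|\quad\text{for all }x. \tag{8}$$

**Vertex hunting.** Return to the original coordinates, where (7) and (8) remain valid. The true anchors and weights have objective value at most $2\zeta$. Let $\Lambda=[a_{i_1},\dots,a_{i_{K_1}}]$ collect the memberships of the selected reviewers. Then $\|J(a_i-\Lambda\hat a_i)\|\le4\zeta$, so

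$$\|a_i-\Lambda\hat a_i\|\le C\varepsilon_1\quad\text{for every }i .$$

Applied to the anchors, this shows that every row of $\Lambda$ has an entry at least $1-C\varepsilon_1$. The columns of $\Lambda$ are probability vectors, so $\Lambda$ is within $C\varepsilon_1$ of a permutation matrix.

This proves (3), and with it the upper bounds in Theorems 2.1 and 2.4(a,b). ∎

## C Core tensor recovery

We prove the upper bounds in Theorem 2.2. Its hypotheses give $\varepsilon\le2R/(n\log n)$, so $\Delta\asymp R/(n\log n)$. We may assume that $\Delta$ is below a small constant, since otherwise both bounds are trivial. As $\Delta\ge\log^{-2}n$, this also makes $n$ large.

Work in the original coordinates. By (3), after relabeling, we have $U=I+O(\varepsilon)$, $V=I+O(\varepsilon)$ and $|\phi|\le1$.

**Splitting.** At most $n$ words have $\nu f_r>B$. Each of them satisfies $X_r\ge\nu f_r/2$ except with probability $e^{-B/8}=n^{-2}$. So typically, after splitting, every word has mean count $\mu_r\le B$, and there are at most $2R$ words. Splitting preserves the core and Assumption 2.3.

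**The population test.** Put $g_k(Y)=\langle UG_kV^\top,Y\rangle=\langle G_k,Y\rangle+O(\varepsilon)$. The expected total weight of word $r$ is

$$y_r=\frac{\nu\lambda^2}4\sum_kt_{rk}\,g_k(Y),\qquad |y_r|\le\mu_r\le B .$$

The factorial moment formula for Poisson processes gives $\mathbb ES_{rl}=\mu_ry_r^l$. Thus $\hat\Gamma(Y)$ has mean

$$\Gamma(Y)=\nu^{-1}\sum_r\mu_r\,q(y_r).$$

If $\min_kg_k(Y)\ge0$, then every $y_r$ lies in $[0,B]$, where $q\le1$. Hence $\Gamma(Y)\le1$.

Now suppose that $g_k(Y)\le-\Delta/2$ for some $k$. The anchor words of topic $k$ with $t_{rk}\ge\lambda/(4R)$ carry mass at least $\lambda/2$. For each of them,

$$\mu_r/\nu=t_{rk}\,\bar a^\top G_k\bar b\ge ct_{rk},\qquad y_r\le-c\Delta n/R .$$

Since $T_L(1+x)\ge1+L^2x$ for $x\ge0$, these words have $q(y_r)\ge c\Delta n\log n/R\ge cC_1$. All other terms of $\Gamma(Y)$ are nonnegative. Hence $\Gamma(Y)\ge3$ when $C_1$ is large.

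**The variance.** The coefficients of $q$ alternate in sign, so $\sum_l|q_l|=T_L(3)^2\le6^{2L}$. For $X\sim\text{Poisson}(\mu)$, the falling factorial $(X)_l$ satisfies

$$\mathbb E(X)_l^2=\mu^l\,\mathbb E(X+l)_l\le\mu^l(\mu+l)^l .$$

Since $|\phi|\le1$ and $2L+1\le B$, it follows that $B^{-2l}\,\mathbb ES_{rl}^2\le2^{l+1}B\mu_r$. By independence across words, for small $c_1$,

$$\operatorname{Var}\hat\Gamma(Y)\le6^{4L}2^{2L+1}B/\nu\le Cn^{-1/2}.$$

The net has at most $(C\log^2n)^{K_1K_2}$ points. So typically $|\hat\Gamma-\Gamma|<1$ on the whole net.

On this event, $\mathcal G$ satisfies (2) with $\Delta$ in place of $2\Delta$. The net point nearest to $\mathcal G$ is then admissible in step 4, so $\hat{\mathcal G}$ exists.

**From tests to the core.** Let $\|Y\|_F\le1$ and $\langle G_k,Y\rangle\ge0$ for all $k$. By Assumption 2.1, there is a bounded $Y_0$ with $\langle G_k,Y_0\rangle=1$ for all $k$. For a large constant $C$, the net point nearest to $(Y+C\Delta Y_0)/2$ must be accepted. By (2),

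$$\langle\hat G_k,Y\rangle\ge-C\Delta\quad\text{for all }k .$$

The distance from $\hat G_k$ to the cone generated by $G_1,\dots,G_{K_3}$ equals the maximum of $-\langle\hat G_k,Y\rangle$ over such $Y$. This distance is therefore $O(\Delta)$. The same argument applies with the two cores exchanged. So there are nonnegative matrices $\Lambda,\Lambda'$ with

$$\hat G_k=\sum_l\Lambda_{kl}G_l+O(\Delta),\qquad G_k=\sum_l\Lambda'_{kl}\hat G_l+O(\Delta).$$

Both families of slices are well conditioned and sum to $\mathbf 1\mathbf 1^\top$. Hence the column sums of $\Lambda$ and $\Lambda'$ are $1+O(\Delta)$, and $\Lambda'\Lambda=I+O(\Delta)$. The diagonal of the last identity shows that each row of $\Lambda'$ has an entry at least $1-C\Delta$. Thus $\Lambda'$ is within $C\Delta$ of a permutation matrix, and $\mathcal L_G\le C\Delta$.

**Topics.** After relabeling,

$$\mathbb E\|\hat P_r-UP_rV^\top\|\le C\sqrt{f_r/n},\qquad \Big\|UP_rV^\top-\sum_kt_{rk}\hat G_k\Big\|\le C\Delta\|t_r\|_1 .$$

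Summing over $r$ typically gives $\mathcal L_3\le C(\sqrt{R/n}+\Delta)$. This is $O(\sqrt{R/n})$ for $R\le n$, and for $R>n$ the claim is trivial. ∎

## D Lower bounds

### D.1 Two simulation lemmas

**Lemma D.1.** *Fix a core and memberships. Let $t_1,\dots,t_{R-1}$ be independent nonnegative vectors with*

$$\sum_r\mathbb Et_r\le\tfrac12\mathbf 1,\qquad \sum_r\mathbb E\|t_r-\mathbb Et_r\|^2\le\xi/n,$$

*where $\xi$ is a small constant. Put $t_R=\mathbf 1-\sum_{r<R}t_r$. Define a prior by conditioning on $t_R\ge0$ and on any further event of probability at least $0.99$.*

*Then the corpus under this prior can be generated, within total variation $0.03$, from Poisson counts of mean $2M\mathcal D_{ijr}$, $r<R$, drawn under the unconditioned law. The generator needs only these counts and the numbers $\mathbb E\mathcal D_{ijR}$.*

*Proof.* By Chebyshev's inequality, the conditioning costs at most $0.01+4\xi/n$ in total variation.

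Generate the counts of word $R$ with means $2M\,\mathbb E\mathcal D_{ijR}\ge M$. Given the topics, the Kullback–Leibler divergence of the correct counts from these is at most $4n\|t_R-\mathbb Et_R\|^2$. By Pinsker's inequality, this costs $O(\sqrt\xi)$.

With correct counts, every document has a Poisson$(2M)$ number of independent words. Keep $M$ of them at random. This is possible except with probability $N^2e^{-cM}$. ∎

For a document $d=(i,j)$, define

$$w_k(d)=a_i^\top G_kb_j-\bar a^\top G_k\bar b\in[-1,1].$$

This function has average zero. A *pair sample of bias $\delta$* for topic $k$ is a triple $(d,d',y)$. Here $d,d'$ are independent uniform documents, and $y$ is a sign with conditional mean $\delta w_k(d)w_k(d')$.

**Lemma D.2.** *Let $R_1=\lfloor(R-1)/K_3\rfloor\ge32n$ and $\delta=16n/R_1$. For any core and memberships, there is a prior on topics satisfying Assumption 2.2 under which the corpus can be generated, within total variation $0.05$, from $n$ pair samples of bias $\delta$ per topic. The generator runs in polynomial time, treats documents symmetrically, and does not depend on the core or the memberships.*

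*Proof.* **The prior.** Put $p=n/R_1$ and $\bar w_k=\bar a^\top G_k\bar b$, and let $\beta$ be a small constant. Assign $R_1$ words to each $k$, and give any leftover word $r<R$ probability zero. Independently, each word of group $k$ is a *decoy* with probability $p/2$ and is *informative* otherwise. Its row is

$$t_r=\frac\beta n\mathbf 1\quad\text{(decoy)},\qquad t_r=\frac\beta{R_1}\big(\mathbf 1+\sigma_r(e_k-\bar w_k\mathbf 1)\big)\quad\text{(informative)},$$

where $\sigma_r$ is a uniform sign. Lemma D.1 applies with $\xi=O(\beta^2)$, and $\mathbb E\mathcal D_{ijR}$ is a known constant.

With probability at least $0.99$, each group has at least $R_1/8$ informative words of each sign. On this event,

$$\|\mathbf A^{(3)}x\|_1\ge\frac\beta4\sum_k\max\big\{|\mathbf 1^\top x|,\ |x_k-\bar w_k\mathbf 1^\top x|\big\}\ge\frac\beta8\|x\|_1 .$$

**The Poisson counts.** The total count of a decoy is Poisson$(2\beta)$. That of an informative word is Poisson$(2\beta p)$, whatever its sign. So the total counts can be generated without any samples.

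Given a count $x\ge1$, a word is informative with a known probability

$$\pi_x\le2e^{2\beta}p^{x-1}\le4p^{x-1}.$$

After averaging over $\sigma_r$, its document labels $d_1,\dots,d_x$ have density

$$1+\pi_x\sum_{\substack{\emptyset\ne S\subset[x]\\ |S|\text{ even}}}\ \prod_{s\in S}w_k(d_s)$$

with respect to the uniform law. For $x=1$ this is the uniform law. For $x\ge2$ it is a mixture of the uniform law and the densities

$$1+\delta^{|S|/2}\prod_{s\in S}w_k(d_s),$$

with weights $\pi_x\delta^{-|S|/2}$. Indeed, these weights sum to at most

$$4p^{x-1}2^x\delta^{-x/2}=4\cdot2^{-x}p^{x/2-1}\le1 .$$

To sample the component $S$, draw batches of $|S|/2$ pair samples until the product of their signs is $+1$. Use their documents for the labels in $S$, and draw the other labels uniformly. Each batch succeeds with probability $1/2$, because $w_k$ has average zero.

A word of count $x$ thus uses at most $x$ samples on average, and a group uses at most $3\beta n$. By Markov's inequality, $n$ samples per group suffice except with probability $3\beta K_3$. ∎

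### D.2 The lower bound in Theorem 2.1

By symmetry, take $m=1$. Fix a strictly positive core of full multilinear rank. One is obtained by mixing any full-rank core slightly with the constant core. Under the null hypothesis, all reviewers and papers are pure, and the classes are as equal in size as possible.

Let $I$ contain one uniformly random reviewer of each type. Put

$$h=c_2(1\wedge\varepsilon_1),\qquad \Lambda=(1+h)\,\mathrm{Id}-\frac h{K_1}\mathbf 1\mathbf 1^\top .$$

Under alternative $I$, the core has slices $\Lambda G_k$. Reviewers in $I$ keep their memberships. All others receive

$$\Lambda^{-1}a_i=\frac{a_i+h\mathbf 1/K_1}{1+h}.$$

For small $c_2$ these parameters satisfy Assumption 2.1. They are at $\mathcal L_1$-distance at least $ch$ from the null. The topic weights $a_i^\top G_kb_j$ change only for $i\in I$, where they change by $O(h)$. Their averages do not change.

**Large vocabulary.** Suppose that Lemma D.2 applies, so that $\delta\asymp\rho$ and $\delta\le1/2$. Under alternative $I$, the mean of the sign in a pair sample changes by at most

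$$C\delta h\big(\mathbf 1\{i\in I\}+\mathbf 1\{i'\in I\}\big).$$

The likelihood ratios $\ell_I$ of all $K_3n$ samples therefore satisfy

$$\mathbb E_0\,\ell_I\ell_{I'}\le\exp\Big\{Cn\rho^2h^2\Big(\frac{|I\cap I'|}{N_1}+\frac1{N_1^2}\Big)\Big\}. \tag{9}$$

**Small vocabulary.** Otherwise $\rho\asymp1$. Let each topic consist of a single word. The likelihood ratios of the corpus itself then satisfy $\mathbb E_0\,\ell_I\ell_{I'}\le(1+Ch^2)^{MN_2|I\cap I'|}$, so (9) holds again.

In both cases, $n\rho^2h^2\le c_2^2N_1\log N_1$. For independent $I$ and $I'$ we have $\mathbb P(I\cap I'\ne\emptyset)\le C/N_1$. The $\chi^2$-divergence of the mixture from the null thus satisfies

$$1+\chi^2\le e^{Cc_2^2}\Big(1+\frac C{N_1}\big(N_1^{Cc_2^2}-1\big)\Big).$$

The right side tends to $1$ as $c_2\to0$, uniformly in $N_1$. For small $c_2$, the two laws of the corpus are within total variation $1/2$. Any estimator then has loss at least $ch/2$ with probability at least $1/4$ under one of them. ∎

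### D.3 The lower bounds in Theorem 2.2

Use the null core and memberships of Section D.2.

**Topics.** Give each topic one anchor word of mass $1/2$. Let the other half of topic 1 be an arbitrary distribution on the remaining $R-K_3$ words, and fix the other topics. The corpus can be generated from $n$ independent draws of this distribution, and the anchors determine the labeling. The classical lower bound $c(1\wedge\sqrt{R/n})$ for estimating a distribution in $\ell_1$ applies; see, for example, [22].

**Core: two matching laws.** In this proof, let $L=\lceil\log_2n\rceil$. Consider the nodes

$$-1,\ \ 0,\ \ \tfrac14,\ \ 1,\ \ 4,\ \ 9,\ \dots,\ L^2,$$

with weights $p(s)=(L!)^2/\prod_{s'\ne s}|s-s'|$. With alternating signs, these weights form a multiple of a divided difference. They therefore annihilate all polynomials of degree at most $L+1$.

Normalizing the two sign classes gives laws $\pi_0$ and $\pi_1$ with equal moments up to order $L+1$. The law $\pi_0$ charges $0$ and is supported on $[0,\infty)$. The law $\pi_1$ charges $-1$.

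The weights $p(-1)$, $p(0)$ and $p(1/4)$ are of constant order, because $\prod_l(1+l^{-2})$ and $\prod_l(1-(2l)^{-2})$ converge to positive limits. For $l\ge1$,

$$p(l^2)=\frac{2(L!)^2}{(l^2+1)(l^2-\frac14)(L-l)!\,(L+l)!}\le\frac2{l^4}.$$

Hence $\pi_0\{0\}\ge c$ and $\pi_1\{-1\}\ge c$. Both laws satisfy $\mathbb E|s|\le C$ and $\mathbb Es^2\le CL$.

**Core: the hypotheses.** For a small constant $c_3$, put

$$R_0=(R-K_3)\wedge\lfloor c_3nL\rfloor,\qquad \tau=\frac1{100nL},\qquad h=4R_0\tau\asymp1\wedge\frac R{n\log n}.$$

Take $R_0$ words with rows

$$t_r=\frac{e_1}{4R_0}+s_r\tau e_2,$$

where the $s_r$ are independent, with law $\pi_0$ under the null and $\pi_1$ under the alternative. Add one word with row $e_k/4$ for each $k\ge2$, and add the word $R$ of Lemma D.1.

Under the null, the words with $s_r=0$ are anchors of topic 1. Under the alternative, some rows have a negative entry, so we change parameters:

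$$t'_{r2}=\frac{t_{r2}+ht_{r1}}{1+h},\qquad G_1'=G_1-hG_2,\qquad G_2'=(1+h)G_2 .$$

All other coordinates and slices are unchanged, and so is $\mathcal D$. The new topics are nonnegative, and the words with $s_r=-1$ are anchors of topic 1. For small $c_3$, the core $\mathcal G'$ satisfies Assumption 2.1 and is at distance at least $ch$ from every relabeling of $\mathcal G$.

Under both hypotheses, Assumption 2.3 holds with probability at least $0.99$. The variance sum in Lemma D.1 is at most $CR_0\tau^2L\le Cc_3/n$. The numbers $\mathbb E\mathcal D_{ijR}$ agree, because the first moments of $\pi_0$ and $\pi_1$ agree. It remains to compare the Poisson counts.

**Core: indistinguishability.** The occurrences of one of the $R_0$ words are the union of two independent Poisson processes. The first has the nonnegative intensity given by $s_r=-1$. The second has total mean

$$Z=2n\tau(s_r+1)\,\bar a^\top G_2\bar b\in[0,L/25],$$

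and the law of its document labels does not depend on $s_r$.

So it suffices to compare the two mixtures of Poisson$(Z)$. Expand $e^{-Z}Z^x/x!$ in powers of $Z$ and sum over $x$. The total variation distance between the mixtures is at most

$$\sum_{l>L}\frac{2^l\,|\mathbb E_0Z^l-\mathbb E_1Z^l|}{l!}\le\sum_{l>L}\Big(\frac{2e}{25}\Big)^l\le4^{-L}\le n^{-2}.$$

Over all $R_0$ words, the distance is at most $L/n$. By Lemma D.1, the two laws of the corpus are within total variation $1/2$. Hence $\mathfrak R(\mathcal L_G,\mathcal P^*)\ge ch$. ∎

### D.4 Proof of Theorem 2.3

Use the prior of Lemma D.2. Listing the documents in random order amounts to running the generator with $w_k\circ\pi$ in place of $w_k$, for a uniform permutation $\pi$.

Compare these pair samples with those for $w_k\equiv0$. Let $Z_k$ be the average of $w_k(d)w_k(\pi(d))$ over documents. Then

$$1+\chi^2=\mathbb E\prod_k(1+\delta^2Z_k^2)^n\le\max_k\mathbb E\exp(K_3n\delta^2Z_k^2).$$

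The variable $Z_k$ has mean zero, and a transposition changes it by at most $4/(N_1N_2)$. Azuma's inequality for random permutations gives

$$\mathbb P(|Z_k|>x)\le2e^{-cN_1N_2x^2}.$$

Hence $\chi^2\le CM\delta^2$ when $M\delta^2$ is small, which is the case for $R\ge Cn\sqrt M$.

The case $w_k\equiv0$ is Lemma D.2 for a constant core, under which all documents share one word distribution. The total variation distance is therefore at most $0.1+C\delta\sqrt M\le1/4$. ∎

### D.5 Proof of Theorem 2.4(c)

Let $z\in\{\pm1\}^{N/2}$ be the XOR secret. Index both reviewers and papers by pairs $(i,\sigma)\in[N/2]\times\{\pm1\}$, and give $(i,\sigma)$ the pure class $\sigma z_i$. A document uses topic 1 if the classes of its reviewer and paper agree, and topic 2 otherwise.

The classes are balanced, and Assumption 2.1 holds. For the document $d=((i,\sigma),(j,\sigma'))$,

$$w_1(d)=-w_2(d)=\tfrac12\,\sigma\sigma'z_iz_j .$$

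Take an XOR sample of bias $\delta/4$, with $\delta$ as in Lemma D.2. Attach an independent uniform sign to each of its four indices, and multiply the observed sign by all four. The result is a pair sample of bias $\delta$ for either topic.

By Lemma D.2, $2n$ XOR samples thus produce a corpus within total variation $0.05$ of a mixture of models in $\mathcal P$ with these memberships. The conjecture applies to these samples, because

$$2n(\delta/4)^2\le Cn^3/R^2\le CN^{2-2\eta}.$$

Suppose an estimator has $\mathcal L_1\le0.1$ with probability $0.9$ throughout $\mathcal P$. On the simulated corpus it succeeds with probability at least $0.85$. Rounding its output then misclassifies at most $0.1N$ reviewers. The classes assigned to the reviewers $(i,+1)$ give a vector $\hat z$ with

$$|\langle\hat z,z\rangle|\ge0.6\cdot N/2 .$$

For a polynomial-time estimator, this contradicts the conjecture.

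For the last assertion, generate each sample of bias $\delta/4$ as follows. With probability $\delta/2$, use a sample of bias $1/2$. Otherwise use uniform indices and a uniform sign. If $R\ge N^\eta nM$, the expected number of samples of bias $1/2$ needed is

$$n\delta\le Cn^2/R\le CN^{2-\eta}.$$

By Markov's inequality, a constant multiple of this number suffices with probability $0.99$. ∎
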